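# Kernel Divergences Improve on the Maximum Mean Discrepancy by Exactly an Iterated Logarithm in Gaussian Kernel Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kernel Divergence projects two embedded samples onto one learned vector and compares the projected distributions. We determine how much this can gain over comparing their means. Consider a fixed Gaussian kernel and $s$-Hölder densities on a cube of dimension $d\ge2$. We show that the best separation rate of any test based on the projected samples, recorded to any polynomial precision, is $(\log n)^{-s}$. This holds for the canonical projection and for the Fisher and SVM projections with fixed regularization. A histogram Kernel Divergence combined with the Maximum Mean Discrepancy attains this rate. The Maximum Mean Discrepancy alone has the rate $(\log n/\log\log n)^{-s}$, and the Bhattacharyya Kernel Divergence does not improve on it. Polynomially small regularization still leaves a polylogarithmic lower bound. The lower bounds come from two distributions whose samples can be coupled so that all projected points nearly coincide.

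*Keywords:* kernel divergence, maximum mean discrepancy, projected embedded distribution, kernel Fisher discriminant, support vector machine, separation rate, coupling

## 1 Introduction

The Maximum Mean Discrepancy (MMD) compares two distributions through their mean embeddings (Gretton et al., 2012). Masnadi-Shirazi (2017) observed that it uses only the means of two univariate distributions, obtained by projecting the embedded data onto the difference of the embeddings. His Kernel Divergences use these univariate distributions in full. They offer a choice of concave function, of univariate probability model and of projection vector, and several of them can be merged by a one-class classifier. His experiments show gains over the MMD and leave open how large such gains can be.

For densities of smoothness $s$ in dimension $d$, unrestricted tests detect differences of order $n^{-2s/(4s+d)}$ (Ingster, 1987; Arias-Castro et al., 2018). The MMD with a fixed kernel is not minimax optimal (Balasubramanian et al., 2021; Hagrass et al., 2024), while a shrinking bandwidth restores optimality (Li and Yuan, 2024).

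Two works are closest to ours. Kübler et al. (2022) analyze the difference of means along the MMD and Fisher witness functions, using sample splitting. Hagrass and Sriperumbudur (2026, Remark 4.13) note that their guarantee for spectral regularized tests is only logarithmic for a fixed Gaussian kernel. Both concern particular statistics and do not limit what else can be extracted from the projected points. Reduction to one dimension is not in itself an obstacle, since a suitably trained classifier gives a minimax optimal test (Gerber et al., 2023).

In this paper we prove a lower bound that covers every function of the projected samples, with the projection learned from those same samples. We are not aware of an earlier bound of this kind. For a fixed Gaussian kernel and $d\ge2$ the rates are as follows.

| Information used by the test | Best separation rate |
|---|---|
| A fixed number of projected moments (MMD, Bhattacharyya Kernel Divergence) | $(\log n/\log\log n)^{-s}$ |
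| All projected points | $(\log n)^{-s}$ |
| All projected points, with polynomially small Fisher or SVM regularization | no faster than a power of $1/\log n$ |

Kernel Divergences therefore do improve on the MMD, and with fixed regularization the largest possible factor is $(\log\log n)^s$.

Section 2 collects background material. Section 3 states the lower bound, and Section 4 constructs the example behind it. Section 5 gives a matching test, and Section 6 treats the MMD. All proofs are in the supplementary material.

## 2 Background Material Review

Throughout, $d\ge 2$, $\Omega=[-\frac12,\frac12]^d$, and $n$ is sufficiently large. The constants $c,C>0$ may change from line to line and depend only on parameters that are held fixed. The samples $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$ are independent and drawn from $P$ and $Q$, with densities $p$ and $q$ on $\Omega$. The symbol $O_P$ is uniform in $p$ and $q$.

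### 2.1 The Gaussian Kernel Embedding

Fix $\tau>0$. Let $\mathcal H$ be the Reproducing Kernel Hilbert Space of $k(x,y)=e^{-|x-y|^2/2\tau^2}$ on $\mathbb R^d$, and let $\Phi(x)=k(x,\cdot)$. We write $\mu_P,\Sigma_P$ for the mean and covariance of $\Phi$ under $P$, and $\hat\mu_X,\hat\Sigma_X$ for their empirical versions. Put $\hat\Delta=\hat\mu_X-\hat\mu_Y$, so that the empirical MMD is $\|\hat\Delta\|^2$.

The functions $x^{\mathbf j}e^{-|x|^2/2\tau^2}/(\tau^{|\mathbf j|}\sqrt{\mathbf j!})$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). By Cauchy–Schwarz, every $f$ with $\|f\|\le1$ extends to an entire function with

$$|f(z)|\le e^{|\operatorname{Im}z|^2/\tau^2}.\tag{1}$$

Elements of $\mathcal H$ vanish at infinity on $\mathbb R^d$, so a nonzero element is not constant on any open set.

If $F$ is entire and $|F(z)|\le e^{C|z|^2}$, Cauchy's estimate bounds its Taylor coefficients by $|F_{\mathbf j}|\le(C/|\mathbf j|)^{|\mathbf j|/2}$. Hence

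$$\sum_{\mathbf j}|F_{\mathbf j}|\le C,\qquad \sum_{|\mathbf j|>D}|\mathbf j|\,|F_{\mathbf j}|\le CD^{-D/3}.\tag{2}$$

### 2.2 Projection Vectors and Kernel Divergences

Masnadi-Shirazi (2017) proposes three rules for the projection vector $w=v/\|v\|$. We set $w=0$ if $v=0$.

- **MEANS:** $v=\hat\Delta$.
- **FISHER:** $v=(\hat\Sigma_X+\hat\Sigma_Y+\gamma I)^{-1}\hat\Delta$.
- **SVM:** $(v,b)$ minimizes $\gamma\|v\|^2+\frac1n\sum_i\big[(1-v(X_i)-b)_++(1+v(Y_i)+b)_+\big]$. We take the optimal $b$ closest to zero.

We allow any deterministic $\gamma=\gamma_n\in[n^{-A},A]$, where $A\ge1$ is fixed, and set $\gamma=1$ for MEANS. A rule is *regular* if $\gamma$ does not depend on $n$.

The projected points are $w(X_i)$ and $w(Y_i)$. If $\hat P_j$ and $\hat Q_j$ are their histogram frequencies, the empirical Kernel Divergence is

$$\widehat{KD}=\frac12-\sum_j\frac{\hat P_j+\hat Q_j}{2}\,\mathsf C\!\left(\frac{\hat P_j}{\hat P_j+\hat Q_j}\right).\tag{3}$$

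Here $\mathsf C$ is concave and symmetric about $\frac12$, with $\mathsf C(0)=0$ and $\mathsf C(\frac12)=\frac12$. The Bhattacharyya Kernel Divergence (BKD) uses Gaussian models instead. It is a function of the projected means and variances.

### 2.3 Separation Rates

Fix $s,R>0$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\mathcal D$ be the set of densities on $\Omega$ with Hölder norm $\|p-1\|_{C^s}\le R$. The *separation rate* of a class of tests is the infimum of those $\rho$ for which one of its tests has

- type-I error at most $\alpha$ whenever $p=q\in\mathcal D$, and
- type-II error at most $\beta$ whenever $p,q\in\mathcal D$ and $\|p-q\|_1\ge\rho$.

### 2.4 Polynomial Inequalities

Let $h$ be a polynomial of degree at most $D$, where $D\ge1$, and let $\|h\|_\infty$ be its maximum modulus on a fixed cube $\mathcal Q$. We use three classical facts (Timan, 1963).

- *Markov's inequality:* $\|\partial_jh\|_\infty\le CD^2\|h\|_\infty$.
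- *Coefficient bound:* the absolute values of the coefficients of $h$ sum to at most $C^D\|h\|_\infty$.
- *Jackson's theorem:* each $F\in C^s(\mathcal Q)$ is uniformly within $CD^{-s}\|F\|_{C^s}$ of such a polynomial.

We also use the *Remez inequality* of Brudnyi and Ganzburg (1973). It states that $\|h\|_\infty\le(4d|\mathcal Q|/|E|)^D\sup_E|h|$ for measurable $E\subset\mathcal Q$.

## 3 A Lower Bound for All Projected Tests

**Definition 1.** Fix any $K\ge1$. Numbers are rounded to the grid $n^{-K}(\mathbb Z+\theta)$, where $\theta$ is uniform on $[0,1]$ and independent of the data. A *projected test* is any randomized test that depends on the data only through the rounded values of $w(X_1),\dots,w(X_n),w(Y_1),\dots,w(Y_n)$. The separation rate of this class is denoted by $\rho_n^{\rm proj}$.

This class allows every concave function, every univariate probability model and every way of combining the resulting divergences.

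**Theorem 1.** *For a regular rule, $\rho_n^{\rm proj}\ge c(\log n)^{-s}$. For every rule of Section 2.2,*

$$\rho_n^{\rm proj}\ge c(\log n)^{-s-(d+4)(d+s)}.$$

*Both bounds remain true if the test is also given $P$ and the unprojected sample $X$.*

**Proof.** See supplementary material 8.

The last sentence covers thresholds learned from $X$ or from a separate sample of $P$. The theorem does not cover procedures that return to the unprojected pooled data, for example to tune the bandwidth or to retrain $w$ after permuting the labels.

## 4 Two Distributions with the Same Projected Sample

The alternative is a small wave of frequency about $\log n$, confined to a ball. Its mean embedding is far below the sampling noise, so the learned vector $w$ is essentially random. The level sets of $w$ then cross the wave fronts, and the wave averages out along them. This effect is familiar from limited-data tomography (Quinto, 1993). The main difficulty is that $w$ is computed from the very points that it projects.

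We first record how $w$ depends on the data. Define

$$\eta_J(Y,Y')=\max_{1\le j\le J}\ \sup_{\|f\|\le1}\Big|\frac1n\sum_i\big(f(Y_i)^j-f(Y_i')^j\big)\Big|.$$

Call $Y'$ a *$U$-modification* of $Y$ if $Y'_i=Y_i$ when $Y_i\notin U$, and $Y'_i\in U$ otherwise.

**Lemma 1.**

*(a) For every rule, $\|v\|\ge c\|\hat\Delta\|$ and $\langle w,\hat\Delta\rangle\ge c\gamma\|\hat\Delta\|$.*

*(b) If the rule is regular and $\|\mu_P-\mu_Q\|\le Cn^{-1/2}$, then $\sqrt n\,v=L\sqrt n\hat\Delta+O_P(n^{-1/2})$. For the three rules, $L$ is $I$, $(\Sigma_P+\Sigma_Q+\gamma I)^{-1}$ and $I/2\gamma$ respectively.*

*(c) Let $U\subset\Omega$ be compact and connected. For SVM, assume that $1+v+b$ has no zero in $U$. Then $\|v(X,Y')-v(X,Y)\|\le C\gamma^{-2}\eta_2(Y,Y')$ for every $U$-modification $Y'$.*

**Proof.** See supplementary material 9.

Say that $(X,Y)$ is *stable on $U$* if every $U$-modification satisfies

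$$\|w(X,Y')-w(X,Y)\|\le n^{2A+2}\eta_2(Y,Y').$$

Let $B$ be the closed unit ball of $\mathbb R^d$. Let $\mathcal F_H$ be the set of entire functions $F$, real on $\mathbb R^d$, such that $\partial_2F(0)\ne0$ and

$$|F(z)-F(0)|\le H|\partial_2F(0)|\quad\text{for all complex } |z|\le1.$$

**Lemma 2.** *Let both samples be uniform on $\Omega$, and let $\delta>0$. There are a constant $H$ and a nonrandom map $\iota(z)=x_0+r\mathsf Oz$, with $\mathsf O$ orthogonal and $U=\iota(B)\subset\Omega$, with the following property. With probability at least $1-\delta$, $w\circ\iota\in\mathcal F_H$ and $(X,Y)$ is stable on $U$.*

*One can take $r=(\log n)^{-d-4}$. For a regular rule one can take $r=\frac14$, with stability on all of $\Omega$.*

**Proof.** See supplementary material 10.

The next two lemmas compare distributions in a sense strong enough to survive the data-dependent choice of $w$. Write $\mathbb P_0\preceq\mathbb P_1$ if

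$$\mathbb P_0(E)\le(1+C/n)\,\mathbb P_1(E)+e^{-n^c}\quad\text{for all events }E.$$

They use an auxiliary noise vector $\Xi=\Xi_0+\dots+\Xi_M\in\mathbb R^m$, where $M=\lfloor n^{1/4}\rfloor$. All coordinates of all the $\Xi_l$ are independent with density $(\pi\sigma)^{-1}\operatorname{sech}(x/\sigma)$. In both lemmas $A_1$ is an arbitrary fixed constant, $n^{-A_1}\le\sigma\le1$, and $n/(\log n)^{A_1}\le N\le n$.

**Lemma 3.** *Let $D,m\le(\log n)^{A_1}$, and let $\Psi:[-1,1]^d\to[-2,2]^m$ be a polynomial map of degree at most $D$. Write points as $(u,t)\in[-1,1]\times[-1,1]^{d-1}$. Let $p_0,p_1\ge1/A_1$ be probability densities on $[-1,1]^d$ with*

$$\int_{-1}^1u^j(p_1-p_0)(u,t)\,du=0\quad\text{for all }t\text{ and }0\le j\le20D.$$

*Let $\mathbb P_0,\mathbb P_1$ be the laws of $\big(t_1,\dots,t_N,\ \sum_i\Psi(u_i,t_i)+\Xi\big)$ for $N$ independent points from $p_0$ and from $p_1$ respectively. Then $\mathbb P_0\preceq\mathbb P_1$.*

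**Proof.** See supplementary material 11.

**Lemma 4.** *Fix $H$, and let $\phi(z)$ list the monomials of degree at most $\lceil\log n\rceil$. There is a smooth function $g$, supported in $B$ and not depending on $N$, such that*

$$|g|\le1,\qquad\int g=0,\qquad\|g\|_1\ge c,\qquad\|\partial^{\mathbf j}g\|_\infty\le C_{\mathbf j}(\log n)^{|\mathbf j|},$$

*and the following holds uniformly over $F\in\mathcal F_H$ and $0\le\epsilon\le\frac12$. Let $\mathbb P_0,\mathbb P_1$ be the laws of*

$$\Big(F(Z_1),\dots,F(Z_N),\ \sum_i\phi(Z_i)+\Xi\Big)$$

*for independent $Z_i\in B$ with densities $1/|B|$ and $(1+\epsilon g)/|B|$ respectively. Then $\mathbb P_0\preceq\mathbb P_1$.*

**Proof.** See supplementary material 12.

Together these lemmas give the example, which involves no rounding.

**Theorem 2.** *Fix a rule and $K,\delta>0$, and let $P$ be uniform on $\Omega$. Let $r=\frac14$ for a regular rule and $r=(\log n)^{-d-4}$ otherwise. There is $q\in\mathcal D$ with*

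$$\|q-1\|_1\ge c\,r^{d+s}(\log n)^{-s},$$

*and a coupling of $(X,Y)\sim P^n\times P^n$ with $(X',Y')\sim P^n\times Q^n$, such that with probability at least $1-\delta$*

$$X=X',\qquad\|w-w'\|\le n^{-K},\qquad\max_i|w(Y_i)-w'(Y_i')|\le n^{-K}.$$

*Here $w=w(X,Y)$ and $w'=w(X',Y')$.*

**Proof.** See supplementary material 13.

## 5 A Kernel Divergence Test That Attains the Bound

The optimal test has the form [MMD, KD] proposed by Masnadi-Shirazi (2017), with histograms in place of Gaussian models. Choose $\mathsf C$ with $\mathsf C(x)\le\frac12-c(x-\frac12)^2$. Examples are $\sqrt{x(1-x)}$, $2x(1-x)$ and each of his polynomial functions.

From the rounded projected points, compute the difference $\hat m$ of the two sample means. Also compute (3), using bins of width $n^{-1/8}$ with an independent uniform offset. Reject when

$$\hat m>\frac3{\sqrt{\alpha n}}\qquad\text{or}\qquad\widehat{KD}>n^{-1/10}.\tag{4}$$

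For MEANS, $\hat m^2$ is the empirical MMD up to rounding. The test does not need to know $s$.

**Theorem 3.** *For a regular rule, test (4) has type-I error at most $\alpha$. Its type-II error is at most $\beta$ whenever $p,q\in\mathcal D$ and $\|p-q\|_1\ge C(\log n)^{-s}$. Consequently*

$$\rho_n^{\rm proj}\asymp(\log n)^{-s}.$$

**Proof.** See supplementary material 14.

## 6 Comparison with the Maximum Mean Discrepancy

**Definition 2.** A *$J$-moment test* is any randomized test that depends on the data only through the first $J$ empirical moments of the two projected samples. The moments are rounded as in Definition 1. The separation rate of this class is denoted by $\rho_n^{(J)}$.

The MMD corresponds to $J=1$. The BKD and the combination [MMD, BKD] correspond to $J=2$.

**Theorem 4.** *For a regular rule and every fixed $J\ge1$,*

$$\rho_n^{(J)}\asymp\left(\frac{\log n}{\log\log n}\right)^{-s}.$$

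*This rate is attained by thresholding the difference of the projected means.*

**Proof.** See supplementary material 15.

Thus $\rho_n^{(J)}/\rho_n^{\rm proj}\asymp(\log\log n)^s$. The proofs show where this factor comes from. Representing a polynomial of degree $D$ inside $\mathcal H$ costs a norm of order $D^{D/2}$, up to exponential factors. Reaching it through powers of a random projection costs only $C^D$.

## 7 Conclusion

For a fixed Gaussian kernel and fixed regularization, the projected samples improve on the separation rate of the MMD by exactly $(\log\log n)^s$. No fixed number of projected moments captures this gain, and no concave function or one-class classifier enlarges it. Even with polynomially small regularization, the Fisher and SVM projections give no polynomial rate. These are worst-case asymptotic statements, and they are compatible with large gains on particular data sets. We have not determined the rate for $d=1$, or the exact power of $\log n$ when the regularization tends to zero.

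---

# SUPPLEMENTARY MATERIAL

## 8 Proof of Theorem 1

Apply Theorem 2 with $K+2$ in place of $K$ and with $\delta<1-\alpha-\beta$. Use the same grid and the same test randomization in both experiments.

On the coupling event, each of the $2n$ pairs of projected points differs by at most $n^{-K-2}$. Such a pair is rounded differently with probability at most $n^{-2}$. Hence a test of level $\alpha$ has power at most $\alpha+\delta+2/n<1-\beta$ against $(P,Q)$. Since $P$ is common to both experiments and $X=X'$ on the coupling event, giving these to the test changes nothing. ∎

## 9 Proof of Lemma 1

All three claims are immediate for MEANS.

For FISHER, the operator being inverted has spectrum in $[\gamma,\gamma+2]$. So $\|v\|\ge\|\hat\Delta\|/(\gamma+2)$ and $\langle v,\hat\Delta\rangle\ge\gamma\|v\|^2$, which gives (a). Claims (b) and (c) follow from the resolvent identity, because the empirical covariances have error $O_P(n^{-1/2})$ and $\|\hat\Sigma_Y-\hat\Sigma_{Y'}\|\le3\eta_2(Y,Y')$.

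For SVM, the objective at $(f,b)$ is at least $\gamma\|f\|^2+2-\langle f,\hat\Delta\rangle$, with equality if $\|f\|\le1$ and $b=0$. This has three consequences.

- Comparison with $f=0$ gives $\langle v,\hat\Delta\rangle\ge\gamma\|v\|^2$.
- If $\|v\|<1$, then $v$ is a local minimum of the quadratic, so $v=\hat\Delta/2\gamma$.
- If $\|\hat\Delta\|<2\gamma$, then $(v,b)=(\hat\Delta/2\gamma,0)$.

Since $\|\hat\Delta\|\le2$, the first two give (a). The third gives (b).

In (c), $1+v+b$ has one sign on $U$. Near $(v,b)$, the new objective therefore differs from the old one by $0$ or by $\langle f,\hat\mu_{Y'}-\hat\mu_Y\rangle$. So it has a subgradient at $(v,b)$ with norm at most $\eta_1(Y,Y')$ and with zero offset component. Strong convexity in $f$ gives $\|v(X,Y')-v\|\le\eta_1(Y,Y')/2\gamma$. ∎

## 10 Proof of Lemma 2

By the central limit theorem, $\|\hat\Delta\|\ge|\hat\Delta(0)|\ge1/n$ with probability tending to one. On this event Lemma 1(a) gives

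$$\|v\|\ge c/n,\qquad \max_\Omega w-\min_\Omega w\ge\langle w,\hat\Delta\rangle\ge n^{-A-2}.$$

Since $\|w-w'\|\le2\|v-v'\|/\|v\|$, stability then holds whenever Lemma 1(c) applies.

**Regular rules.** For SVM, with probability tending to one $b=0$ and $\|v\|<1$, so $1+v+b>0$ on $\Omega$. Thus all three rules are stable on $\Omega$ with probability tending to one.

By Lemma 1(b), $\sqrt n\,v$ converges in law to a centered Gaussian element of $\mathcal H$ with covariance $2L\Sigma_PL$. This covariance is injective, because nonzero elements of $\mathcal H$ are not constant on $\Omega$. Hence $|\partial_2w(0)|$ converges in law to an almost surely positive variable. By (1), the map $\iota(z)=z/4$ works for large $H$.

**General rules.** We compare successive derivatives at a random point, an idea used for polynomials by Kane (2012). Fix the data, on the event above. Put $f=w+(1+b)/\|v\|$ for SVM and $f=w$ otherwise. Let $h$ be the Taylor polynomial of $f$ at $0$ of degree $D=\lceil\log n\rceil$. By (2), $f-h$ and its gradient are at most $CD^{-D/3}$ on the complex unit polydisc. This is smaller than every fixed power of $1/n$.

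Draw $x_0$ uniformly from $\Omega$. The oscillation of $h$ on $\Omega$ is at least $n^{-A-2}/2$. Apply the Remez inequality to $h$ and to its largest partial derivative. With probability at least $1-\delta/4$,

$$|h(x_0)|\ge n^{-C},\qquad|\nabla h(x_0)|\ge n^{-C}.\tag{5}$$

Let $\Lambda=D^{d+3}$. For a univariate polynomial $h_1$ of degree at most $D$, the inequality $|h_1'(x)|>\Lambda|h_1(x)|$ forces $x$ to be within $D/\Lambda$ of a complex root. It therefore holds on a set of measure at most $2D^2/\Lambda$. Apply this along coordinate lines to every derivative of $h$. Except with probability $2d(D+1)^dD^2/\Lambda=o(1)$,

$$|\partial_l\partial^{\mathbf j}h(x_0)|\le\Lambda|\partial^{\mathbf j}h(x_0)|\quad\text{for all }l,\mathbf j.$$

For complex $|y|\le r$, Taylor's formula now gives

$$|h(x_0+y)-h(x_0)|\le(e^{d\Lambda r}-1)\min\{|h(x_0)|,\ |\nabla h(x_0)|/\Lambda\}.$$

Here $\Lambda r\to0$, and (5) lets us pass from $h$ to $f$. So $f$ has no zero within distance $r$ of $x_0$, and $|f(x_0+y)-f(x_0)|\le3dr|\nabla f(x_0)|$.

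A uniformly random $\mathsf O$ satisfies $|\nabla f(x_0)\cdot\mathsf Oe_2|\ge c|\nabla f(x_0)|$ with probability at least $1-\delta/4$. Also $U\subset\Omega$ with probability $1-o(1)$. Thus all the conclusions hold with probability at least $1-\delta$ over the data and $(x_0,\mathsf O)$ jointly. Fubini's theorem provides a nonrandom $(x_0,\mathsf O)$. ∎

## 11 Proof of Lemma 3

We use Lindeberg's replacement method. We combine it with the extraction of a smooth summand, a device familiar from limit theorems in total variation (Bally and Caramellino, 2016).

Fix $i$. Give the points before $i$ the density $p_1$ and the points after $i$ the density $p_0$. Divide these $N-1$ points into $M$ blocks of at least $n^{0.7}$ points each, and attach $\Xi_l$ to block $l$. For one block, let $\mu(\mathbf t,y)$ be the joint density of its $t$-coordinates and its noisy sum. Fix a value $(u_0,t_0)$ of point $i$, and put

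$$\nu=\Psi(u_0,t_0)-\Psi(0,t_0),\qquad\|\nu\|_1\le4m.$$

**Step 1: a bound on characteristic functions.** Suppose $|\xi\cdot\nu|\ge n^{-1/4}$, and put $h=\xi\cdot\Psi$. Then $\Lambda=\|\partial_uh\|_\infty\ge n^{-1/4}$. By Markov's inequality there is a subcube $I\times I'$ of side $\ell=c/D^2$ on which $\Lambda/2\le|\partial_uh|\le\Lambda$.

Let $t\in I'$ and let $u$ be uniform on $I$. Then $h(u,t)$ has density at most $2/(\Lambda\ell)$, supported in an interval of length at most $\Lambda\ell$. Put $\varepsilon=\min(1,\Lambda\ell)/32$. The probability that $h(u,t)$ lies within $\varepsilon$ of any given translate of $2\pi\mathbb Z$ is at most $\frac12$. Hence $|\int_Ie^{\mathrm ih}du|\le\ell(1-c\varepsilon^2)$. Since both densities are bounded below,

$$\int\Big|\int e^{\mathrm ih}p_j\,du\Big|\,dt\le1-c\ell^d\varepsilon^2\le1-n^{-0.6},\qquad j=0,1.$$

Multiplying over the block bounds the Fourier transform of $\mu$ in $y$:

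$$\int|\hat\mu(\mathbf t,\xi)|\,d\mathbf t\le e^{-n^{0.1}}\prod_{j=1}^m\operatorname{sech}(\pi\sigma\xi_j/2)\quad\text{when }|\xi\cdot\nu|\ge n^{-1/4}.\tag{6}$$

**Step 2: each block is smooth in the direction $\nu$.** Take a Schwartz function $\vartheta$ on $\mathbb R$ with $\hat\vartheta=1$ on $[-1,1]$, and set

$$\bar\mu(\mathbf t,y)=\int\mu(\mathbf t,y-n^{1/4}x\nu)\,\vartheta(x)\,dx.$$

Integration by parts gives $\|\partial_\nu\bar\mu\|_1\le Cn^{-1/4}$. The Fourier transform of $\mu-\bar\mu$ vanishes unless $|\xi\cdot\nu|\ge n^{-1/4}$. So (6) and Fourier inversion give

$$\int\sup_y|\partial_\nu(\mu-\bar\mu)|\,d\mathbf t\le e^{-n^{0.1}}(C/\sigma)^{m+1}.$$

After multiplication by the volume $(6n)^m$ of the box $\|y\|_\infty\le3n$, this is still at most $e^{-n^c}$. Outside the box, $\mu$ has mass at most $Cme^{-n}$, and $|\partial_\nu\mu|\le(4m/\sigma)\mu$. Therefore $\|\partial_\nu\mu\|_1\le Cn^{-1/4}$.

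**Step 3: extracting a smooth summand.** Let $T=n^{1/5}$ and $\underline\mu(\mathbf t,y)=\inf_{|x|\le T}\mu(\mathbf t,y+x\nu)$. The mass of $\underline\mu$ is at least $1-2T\|\partial_\nu\mu\|_1\ge\frac12$. Let $\kappa$ be the density proportional to $e^{-1/(1-x^2)}$ on $(-1,1)$. Then

$$\int\underline\mu(\mathbf t,y-Tx\nu)\,\kappa(x)\,dx\le\mu(\mathbf t,y).$$

So the law of the block has a mixture component, of weight at least $\frac12$, in which the sum contains an independent summand $T\zeta\nu$ with $\zeta\sim\kappa$. The joint law of the $M$ blocks has such a component of weight at least $1-2^{-M}$.

For $|x-x'|\le1/T$ we have

$$|\kappa^{(20)}(x)|\le Cn^2\kappa(x')+e^{-n^c}\mathbf 1_{|x|<1}.\tag{7}$$

Indeed, $|\kappa^{(20)}(x)|\le C(1-x^2)^{-40}\kappa(x)$ on $(-1,1)$. If $1-x^2\ge n^{-1/20}$, then $\kappa(x)\le C\kappa(x')$. Otherwise the derivative is at most $e^{-n^c}$.

**Step 4: replacing one point.** Fix an event $E$. Let $G_t(y)$ be its probability when $t_i=t$ and the $i$-th summand is set to $y$. This function is smooth in $y$, because of the unused noise $\Xi_0$. Put $\mathsf G(x)=G_{t_0}(\Psi(0,t_0)+x\nu)$.

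The component found in Step 3 contributes to $\mathsf G(x)$ a term of the form $\int W(y)\kappa((y-x)/T)\,dy/T$, with $0\le W\le1$. Because of $\Xi_0$, the remaining term has twentieth derivative at most $2^{-M}C(4m/\sigma)^{20}$. Since $T^{-20}=n^{-4}$, inequality (7) gives

$$|\mathsf G^{(20)}(x)|\le Cn^{-2}\mathsf G(1)+e^{-n^c},\qquad0\le x\le1.$$

By Taylor's theorem, the same bound holds for the difference between $\mathsf G(1)$ and $\sum_{j<20}\mathsf G^{(j)}(0)/j!$. For each $t_0$, this sum is a polynomial in $u_0$ of degree at most $19D$. It therefore has the same integral under $p_0$ and $p_1$.

Let $a_i$ be the probability of $E$ when exactly the first $i$ points have density $p_1$. We have shown that

$$|a_i-a_{i-1}|\le Cn^{-2}(a_i+a_{i-1})+2e^{-n^c}.$$

Iterating over $i\le N\le n$ proves the lemma. ∎

## 12 Proof of Lemma 4

**Step 1: coordinates along the level sets.** For $F\in\mathcal F_H$, define

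$$\Theta(z)=\Big(z_1,\ \frac{F(z)-F(0)}{\partial_2F(0)},\ z_3,\dots,z_d\Big).$$

This map is bounded by $1+H$ on the complex unit ball, and $\det\Theta'(0)=1$. Cauchy's estimates and the inverse function theorem give constants $a,a_0\in(0,1)$, depending only on $H$ and $d$, with the following properties.

- The map $\Gamma(y)=\Theta^{-1}(ay)$ is holomorphic and injective near the closed polydisc of radius $2$. It is real at real points.
- On that polydisc, $|\Gamma|\le\frac12$ and $\|\Gamma'\|\le1$. Its Jacobian determinant $\mathcal J$ satisfies $|\mathcal J/a^d-1|\le\frac12$.
- The set $V=\Gamma([-1,1]^d)$ contains the real ball of radius $2a_0$ about $0$.

Write $y=(u,t)$. The first coordinate of $\Gamma(u,t)$ is $au$, so $2a_0\le a$. Moreover $F(\Gamma(u,t))$ depends only on $t$.

**Step 2: the wave.** Fix a smooth radial function $\omega$ with values in $[0,1]$, supported in the interior of $B$ and equal to $1$ for $|z|\le\frac12$. Let $\lambda=C_1\log n$, with $C_1$ to be chosen, and put

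$$\chi(z)=\Big(\frac\lambda\pi\Big)^{d/2}\int_{|x|\le a_0}e^{-\lambda\sum_j(z_j-x_j)^2}dx,\qquad g(z)=\omega(z)\chi(z)\sin(\lambda z_1).$$

The function $g$ does not depend on $F$. It is odd in $z_1$, and $\chi\ge\frac12$ for real $|z|\le a_0/2$. The displayed properties of $g$ follow from these facts and direct differentiation. We also have

$$|\chi(z)|\le e^{\lambda|\operatorname{Im}z|^2}\chi(\operatorname{Re}z),\qquad\chi(x)\le Ce^{-c\lambda}\ \text{ for real }|x|\ge2a_0.\tag{8}$$

Let $G=\mathcal J\cdot(g\circ\Gamma)$. The moment $\int_{-1}^1u^jG\,du$ is the imaginary part of $\int_{-1}^1u^j\mathcal J\,\chi(\Gamma)\,e^{\mathrm i\lambda au}du$. Replace $[-1,1]$ by the other three sides of the rectangle of height $a/2$ above it.

At height $x\in[0,a/2]$ we have $|\operatorname{Im}\Gamma|\le x$, so $|\chi(\Gamma)e^{\mathrm i\lambda au}|\le e^{-\lambda ax/2}\chi(\operatorname{Re}\Gamma)$. On the top side this is at most $e^{-\lambda a^2/4}$. On the vertical sides $|\operatorname{Re}\Gamma|\ge a$, and (8) applies. Thus

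$$\Big|\int_{-1}^1u^jG(u,t)\,du\Big|\le C2^je^{-c\lambda}\quad\text{for all }j\text{ and }t,\tag{9}$$

with constants that do not depend on $C_1$.

**Step 3: reduction to Lemma 3.** Each coordinate of $\phi\circ\Gamma$ is bounded by $1$ on the polydisc of radius $2$. Its Taylor series therefore converges geometrically on $[-1,1]^d$. So there is a polynomial map $\Psi$ of degree $D\le C\log n$ with $\|\phi(\Gamma(y))-\Psi(y)\|_1\le\sigma n^{-2}$ on that cube.

For each $t$, let $\Pi G(\cdot,t)$ be the $L^2[-1,1]$ projection of $G(\cdot,t)$ onto polynomials of degree at most $20D$. Expanding in Legendre polynomials and using (9) gives $|\Pi G|\le C^De^{-c\lambda}$. Define $\tilde g=0$ off $V$ and $\tilde g\circ\Gamma=(G-\Pi G)/\mathcal J$. Then $\int\tilde g=0$. For $C_1$ large, the bound on $\Pi G$ and (8) give $|\tilde g-g|\le n^{-2}$ everywhere.

We make two replacements, each of which changes every probability by a factor $1+O(1/n)$.

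1. Replace $g$ by $\tilde g$. The density of each point changes by a factor $1+O(n^{-2})$.
2. For $Z_i\in V$, replace $\phi(Z_i)$ by $\Psi(\Gamma^{-1}(Z_i))$. The sum moves by at most $\sigma/n$ in the $\ell_1$ norm, and the logarithm of the density of $\Xi$ is $\sigma^{-1}$-Lipschitz in that norm.

The set of indices with $Z_i\in V$, together with the points outside $V$, now has the same law in both experiments. Condition on this information. Except with probability $e^{-n^c}$, at least $cN$ points lie in $V$. Their coordinates $(u_i,t_i)$ have the densities

$$p_0=\mathcal J/|V|,\qquad p_1=\big(\mathcal J+\epsilon(G-\Pi G)\big)/|V|.$$

These satisfy the hypotheses of Lemma 3, with a larger $A_1$. Since $F(Z_i)$ is a function of $t_i$, the lemma follows. ∎

## 13 Proof of Theorem 2

**The alternative.** Take $\iota,U,H$ from Lemma 2, with $\delta/3$ in place of $\delta$. Take $g$ from Lemma 4 with $\sigma=n^{-K-2A-3}$ and $A_1$ large. Put

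$$q=1+\epsilon\,g\circ\iota^{-1},\qquad\epsilon=c(r/\log n)^s.$$

The derivative bounds on $g$ give $q\in\mathcal D$ for small $c$. Also $\|q-1\|_1\ge c\,r^{d+s}(\log n)^{-s}$. Let $\mathbb P_0$ and $\mathbb P_1$ refer to the experiments with $Y\sim P^n$ and $Y\sim Q^n$.

**A record of the experiment.** Let $\mathcal G$ consist of $X$, the set of indices with $Y_i\in U$, and the points $Y_i\notin U$. Its law is the same in both experiments. Given $\mathcal G$, the $N$ points $Z_i=\iota^{-1}(Y_i)$ with $Y_i\in U$ are distributed as in Lemma 4. Let $S$ be $\sum_i\phi(Z_i)+\Xi$ rounded to $\sigma\mathbb Z^m$. In both experiments, with probability $1-o(1)$,

$$N\ge n|U|/2,\qquad\Big\|S-\sum_i\phi(Z_i)\Big\|_\infty\le n\sigma.\tag{10}$$

Let $\mathsf K(\mathcal G,S;\cdot)$ be the conditional law of $Y$ given $(\mathcal G,S)$ under $\mathbb P_0$. It is defined for every value of $S$, because $\Xi$ has a positive density. In *both* experiments draw $Y^*$ from this kernel, put $f=w(X,Y^*)$, and form the record

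$$\mathcal R=\big(\mathcal G,\ S,\ Y^*,\ f(Y_1),\dots,f(Y_n)\big).$$

Call $(\mathcal G,S,Y^*)$ *good* if $f\circ\iota\in\mathcal F_H$, the pair $(X,Y^*)$ is stable on $U$, and (10) holds for $Y^*$. Under $\mathbb P_0$ this triple has the same law as $(\mathcal G,S,Y)$. It is therefore good with probability at least $1-\delta/3-o(1)$.

**The two records are close in law.** We sum over the values of $S$, as in description-length arguments for adaptive data analysis (Dwork et al., 2015). For an event $E$ and $j=0,1$,

$$\mathbb P_j(\mathcal R\in E,\ \text{good}\mid\mathcal G)=\sum_x\int\mathbf 1_{\rm good}\ \mathbb P_j\Big(S=x,\ \big(\mathcal G,x,y^*,(f_{y^*}(Y_i))_i\big)\in E\ \Big|\ \mathcal G\Big)\,\mathsf K(\mathcal G,x;dy^*),$$

where $f_{y^*}=w(X,y^*)$. Inside the integral the function $f_{y^*}$ is fixed, so Lemma 4 applies. At most $(5n/\sigma)^m$ values of $x$ occur in good triples, and $m\le C(\log n)^d$. The additive errors therefore total $(5n/\sigma)^me^{-n^c}=o(1)$. This gives

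$$\mathbb P_0(\mathcal R\in E)\le\mathbb P_1(\mathcal R\in E)+\delta/3+o(1)\quad\text{uniformly in }E.$$

**The coupling.** Couple the two records maximally, and draw the remaining variables of each experiment from their conditional laws. With probability at least $1-2\delta/3-o(1)$, the records agree, the triple is good, and (10) holds for both $Y$ and $Y'$.

On this event $X=X'$ and $f(Y_i)=f(Y_i')$ for all $i$. Both $Y$ and $Y'$ are $U$-modifications of $Y^*$, and their monomial sums are within $2n\sigma$ of those of $Y^*$. Apply (2) to $h\circ\iota$ and $(h\circ\iota)^2$, for $h$ in the unit ball of $\mathcal H$ and $D=\lceil\log n\rceil$. This gives

$$\eta_2(Y^*,Y)+\eta_2(Y^*,Y')\le C(\sigma+D^{-D/3})\le C\sigma.$$

By stability, $\|w-f\|+\|w'-f\|\le Cn^{2A+2}\sigma\le n^{-K}$. The norm of $\mathcal H$ dominates the uniform norm, so the theorem follows. ∎

## 14 Proof of Theorem 3

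**Step 1: the statistic and its level.** Let $\hat V$ be the total variation distance between the two histograms. Let $\hat W$ be the Wasserstein-1 distance between the two rounded projected samples. We have $c(x-\frac12)^2\le\frac12-\mathsf C(x)\le|x-\frac12|$, so Jensen's inequality gives

$$c\hat V^2\le\widehat{KD}\le\hat V.$$

Recall that $\hat W$ is the $L^1$ distance between the two distribution functions. Averaging over the bin offset gives the first inequality below, and matching mass within bins gives the second:

$$E_{\rm offset}\hat V\le n^{1/8}\hat W,\qquad\hat W\le n^{-1/8}+3\hat V.$$

Let $W$ be the Wasserstein-1 distance between the images of $P$ and $Q$ under $w$. We claim that

$$E|\hat W-W|\le Cn^{-1/4}.\tag{11}$$

A 1-Lipschitz function on $[-1,1]$ is within $n^{-1/4}$ of its piecewise linear interpolant on a fixed grid of $O(n^{1/4})$ points $x_j$. The interpolant is a constant plus a combination of the functions $(x-x_j)_+$, with coefficients at most $2$ in absolute value. For each $j$, symmetrization and contraction (Ledoux and Talagrand, 1991) give

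$$E\sup_{\|f\|\le1}\Big|\frac1n\sum_i(f(X_i)-x_j)_+-\int(f-x_j)_+\,dP\Big|\le Cn^{-1/2},$$

and likewise for $Y$. Summing over $j$ proves (11), since rounding contributes at most $2/n$.

If $P=Q$, then $W=0$, so $E\widehat{KD}\le Cn^{-1/8}$. Also $E\|\hat\Delta\|^2\le2/n$ and $\hat m\le\|\hat\Delta\|+2/n$. Each condition in (4) therefore has probability at most $\alpha/2$.

**Step 2: reduction of the power claim.** By Lemma 1(a), $\hat m\ge c\|\hat\Delta\|-2/n$. So the first condition in (4) has power at least $1-\beta$ when $\|\mu_P-\mu_Q\|\ge C_0n^{-1/2}$, for a suitable constant $C_0$. Assume the opposite inequality from now on. By Step 1, it suffices to show that $W\ge n^{-1/30}$ with probability at least $1-\beta/2$.

**Step 3: coordinates inside $\mathcal H$.** Polynomials times $e^{-|x|^2/2\tau^2}$ are dense in $C^1([-1,1]^d)$. So we can fix $\psi^0\in\mathcal H^d$ whose Jacobian matrix is within $\frac14$ of the identity on $[-1,1]^d$.

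By equicontinuity of $\mathcal D$, we have $p\ge\frac12$ on some cube $\Omega_0$ from a fixed finite list. Consider the elements $\mu_\varphi=\int\Phi\varphi$, where $\varphi$ is bounded, is supported in $\Omega_0$ and has integral zero. They are dense in $\mathcal H$, since a function orthogonal to all of them is constant on $\Omega_0$.

Take $L$ from Lemma 1(b). The vectors $L^{-1}\psi_l^0$ lie in a compact set that does not depend on $p$ or $q$. This is because $\Sigma_P\psi_l^0$ and $\Sigma_Q\psi_l^0$ lie in a fixed multiple of the closed absolutely convex hull of the compact set $\Phi(\Omega)$. We can therefore choose $\varphi_1,\dots,\varphi_d$ from a fixed finite list so that $\psi=(L\mu_{\varphi_l})_{l\le d}$ satisfies $\|\psi'-I\|\le\frac12$ on $[-1,1]^d$. By (1), $\psi$ and its inverse have uniformly bounded derivatives of each order.

Extend $g=p-q$ to a function of bounded $C^s$ norm supported in $[-\frac34,\frac34]^d$. Then $g\circ\psi^{-1}$, extended by zero, has bounded $C^s$ norm. Jackson's theorem gives a polynomial $h$ of degree $D$ with $|g-h\circ\psi|\le C_2D^{-s}$ on $\Omega$. The absolute values of its coefficients sum to at most $C^D$. If $\|g\|_1\ge(C_2+1)D^{-s}$, with the norm taken over $\Omega$, then

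$$\int_\Omega g\,(h\circ\psi)\ge\|g\|_1^2-C_2D^{-s}\|g\|_1\ge D^{-2s}.$$

So there is a nonrandom multi-index $\mathbf j$, of length $j\in[1,D]$, with

$$\Big|\int_\Omega\psi^{\mathbf j}g\Big|\ge C^{-D}.\tag{12}$$

**Step 4: the sampling noise moves $v$ in these coordinates.** For a small constant $c_0$, put

$$p_0=p-\frac{c_0}{d+1}\sum_{l=1}^d\varphi_l,\qquad p_l=p_0+c_0\varphi_l\quad(1\le l\le d).$$

These are densities with average $p$. Up to order, generate $X$ by drawing multinomial counts $N_0,\dots,N_d$ and taking the first $N_l$ terms of independent sequences $X^l_1,X^l_2,\ldots\sim p_l$. With $\bar n=n/(d+1)$,

$$n\hat\mu_X=n\mu_P+c_0\sum_{l=1}^d(N_l-\bar n)\mu_{\varphi_l}+\sum_{l=0}^d\sum_{i\le N_l}\big(\Phi(X_i^l)-\mu_{p_l}\big).$$

Replacing $N_l$ by $\lfloor\bar n\rfloor$ in the last sum causes an error whose expected squared norm is $O(\sqrt n)$. Put $a_l=c_0(N_l-\bar n+\theta_l)/\sqrt n$, with $\theta_l$ independent and uniform on $[0,1]$. Lemma 1(b) gives

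$$\sqrt n\,v=f_0+a\cdot\psi+O_P(n^{-1/4}),\tag{13}$$

where $f_0\in\mathcal H$ is independent of $a$, and both are $O_P(1)$. By Stirling's formula every value of the count vector has probability at most $Cn^{-d/2}$. So $a$ has a bounded density.

**Step 5: a large projected moment.** Given $f_0$, the map $a\mapsto\int_\Omega(f_0+a\cdot\psi)^jg$ is a polynomial of degree at most $D$. Its coefficient of $a^{\mathbf j}$ is $(j!/\mathbf j!)\int_\Omega\psi^{\mathbf j}g$. Use (12), the coefficient bound and the Remez inequality on a large fixed cube. They show that this polynomial has modulus at least $C^{-D}$ with probability at least $1-\beta/4$.

By (13), with probability at least $1-\beta/2$ we then have $\sqrt n\|v\|\le C$ and

$$\Big|\int_\Omega(\sqrt n\,v)^jg\Big|\ge C^{-D}-C^Dn^{-1/4}.$$

Take $D=\lfloor c_1\log n\rfloor$ with $c_1$ small. Since $x^j$ is $j$-Lipschitz on $[-1,1]$,

$$W\ge\frac1j\Big|\int_\Omega w^jg\Big|\ge C^{-D}\ge n^{-1/30}.$$

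This proves the power claim. The matching lower bound is Theorem 1. ∎

## 15 Proof of Theorem 4

**Upper bound.** Let $g=p-q$. Let $h$ be a Jackson polynomial of degree $D$ for $ge^{|x|^2/2\tau^2}$, and put $f=he^{-|x|^2/2\tau^2}$. The orthonormal basis of Section 2.1 and the coefficient bound give $\|f\|\le C^D\sqrt{D!}$.

If $\|g\|_1\ge CD^{-s}$, then $\int fg\ge D^{-2s}$, as in Step 3 of Section 14. With $D=\lfloor c\log n/\log\log n\rfloor$ this yields

$$\|\mu_P-\mu_Q\|\ge\frac{D^{-2s}}{C^D\sqrt{D!}}\ge n^{-1/4}.$$

By Steps 1 and 2 of Section 14, the first condition in (4), applied to the rounded means, has the required level and power.

**Lower bound.** Put $\sigma=n^{-K-2A-4}$. Choose $D=\lceil C\log n/\log\log n\rceil$ so that $D^{-D/3}\le\sigma$, and let $D_1=20D+1$.

Divide $[-\frac12,\frac12]$ into $2D_1$ equal intervals. In the $l$-th interval place a rescaled copy $\varphi_l$ of a fixed smooth bump of height one. Let $\theta$ be an extreme point of the polytope

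$$\Big\{\theta\in[-1,1]^{2D_1}:\ \sum_l\theta_l\int x^j\varphi_l(x)\,dx=0\ \text{ for }0\le j<D_1\Big\}.$$

There are only $D_1$ equations, so at least $D_1$ coordinates of $\theta$ equal $\pm1$. Hence

$$q(x)=1+cD^{-s}\sum_l\theta_l\varphi_l(x_1)$$

belongs to $\mathcal D$ and satisfies $\|q-1\|_1\ge cD^{-s}$.

Apply Lemma 3 with $(u,t)=2x$, $N=n$ and $\Psi=(x^{\mathbf j})_{|\mathbf j|\le D}$. The noisy monomial sums of a uniform sample $Y$ and of $Y'\sim Q^n$ can then be coupled to agree with probability $1-o(1)$. Both noise vectors have all coordinates at most $n\sigma$ in absolute value with probability $1-o(1)$. On these events (2) gives $\eta_{\max(J,2)}(Y,Y')\le C\sigma$.

Use the same independent uniform sample $X$ in both experiments. By Lemma 2, with probability at least $1-\delta-o(1)$ we also have $\|w-w'\|\le Cn^{-K-2}$. The first $J$ projected moments then agree within $Cn^{-K-2}$. Their rounded values therefore agree with probability at least $1-\delta-o(1)$. Taking $\delta<1-\alpha-\beta$ completes the proof. ∎
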